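# Learning Algorithms of Arbitrary Order for Time-Varying Features: Constant Regret and Optimal Derivative Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-order tuner of Gaudio, Gibson, Annaswamy and Bolender has regret bounded independently of the time-varying features, in both regression and adaptive control. However, the second derivative of its estimate contains the derivative of the features, so for rough features it is no smoother than gradient flow. This paper constructs tuners of every order $r\ge2$ that use no feature derivatives and retain Lyapunov stability and constant regret. Their errors converge under weaker hypotheses, which admit unbounded features. We also determine, up to constant factors, the least regret of any causal algorithm subject to $\|\theta^{(r)}\|\le h(\Phi)$, where $\Phi$ is the largest feature magnitude seen so far. In regression, constant regret is possible exactly when $\sum_k(4^{kr}/h(2^k))^{1/(r-1)}<\infty$, and our tuners are optimal for every nondecreasing $h$. In adaptive control, dimension-free constant regret is possible exactly when $h$ grows at least as fast as $\Phi^{2r-1}$.

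## 1 Introduction

Online learning and adaptive control both adjust a parameter estimate while it is in use. The first field measures success by regret, and the second by boundedness and convergence of errors [2]. In either case the features change with time, and the designer may know little about their size or regularity.

In optimization, the benefits of momentum [3] have motivated the study of second order differential equations [4] and their variational origin [5]. That theory concerns a fixed loss.

In adaptive control, higher order laws arose for a different reason. Controllers for plants of high relative degree use several time derivatives of the estimate, and Morse's high-order tuner [6] was designed to supply them (see also [7, 8]). Gaudio, Gibson, Annaswamy and Bolender [1] joined the two lines of work. They derived a second order tuner from a Lagrangian and proved stability and constant regret with time-varying features. Like Morse's tuner, theirs multiplies a filter by a signal that depends instantaneously on the features. The velocity of the estimate therefore jumps with the feature magnitude, and every further derivative of the estimate requires another derivative of the features.

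This paper has two objectives. The first is to strengthen Theorems 1 and 2 of [1] to algorithms of any order, with no differentiability of the features and with weaker hypotheses for convergence. The second is to find how large the highest derivative of the estimate must be to achieve a given regret. We answer this with matching upper and lower bounds over all causal algorithms.

Section 2 reviews the two error models, and Section 3 derives the tuner. Section 4 states the results, which are compared with earlier ones in Section 5 and illustrated in Section 6. The proofs are in the appendix.

## 2 Warmup: time-varying features and the order of an algorithm

The feature $\phi:[0,\infty)\to\mathbb R^N$ is measurable and locally bounded. The parameter $\theta^*\in\mathbb R^N$ is unknown, $\theta$ is its estimate, and $\tilde\theta=\theta-\theta^*$. Norms are Euclidean. We write

$$y=\theta^{*T}\phi,\qquad \mathcal N_t=1+\|\phi(t)\|^2,\qquad \Phi_t=\max\Big\{1,\ \sup_{s\le t}\|\phi(s)\|\Big\}.$$

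### 2.1 Time-varying regression

The output error and the regret are

$$e_y=\tilde\theta^T\phi,\qquad \mathrm{Regret}=\int_0^\infty e_y^2\,dt. \tag{1}$$

The signal that drives learning is $\varepsilon=e_y$.

### 2.2 Model reference adaptive control and identification

Let $A$ be Hurwitz, let $b\ne0$, and let $P$ solve $A^TP+PA=-2I$. The tracking error and the regret are given by

$$\dot e=Ae+b\,\tilde\theta^T\phi,\qquad \mathrm{Regret}=\int_0^\infty\|e\|^2dt. \tag{2}$$

Here the driving signal is $\varepsilon=e^TPb$. As in [1], $\phi$ is treated as a signal, however it is generated.

### 2.3 The order of an algorithm

For either model the first order law is $\dot\theta=-\gamma\phi\varepsilon$, with $\gamma>0$. The tuner of [1] is

$$\dot\vartheta=-\gamma\phi\varepsilon,\qquad \dot\theta=\beta\mathcal N_t(\vartheta-\theta). \tag{3}$$

(A weight $\mu$ appears in $\mathcal N_t$ in [1]. Rescaling $\phi$ removes it.) Since $\ddot\theta$ contains $\dot{\mathcal N}_t$, it need not exist. Even for smooth features it has no bound in terms of their size. We ask for more.

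**Definition 1.** A deterministic algorithm has *order $r$* if, for every $\phi$ and $\theta^*$, the derivative $\theta^{(r-1)}$ exists and is locally absolutely continuous, and $\theta(t),\dots,\theta^{(r-1)}(t)$ are determined by $(\phi,y)$ on $[0,t)$. It has *envelope $h$* on a class of problems if, on every problem in the class,

$$\|\theta^{(r)}(t)\|\le h(\Phi_t)\quad\text{for almost every }t.$$

For (2) the initial error $e(0)$ is regarded as fixed. The definition then lets an algorithm see $y$, from which it can reconstruct $e$. This only strengthens our lower bounds. The algorithms we construct for (2) measure just $\phi$ and $e$.

## 3 Algorithm derivation from a conservation law

To make $\theta$ smooth we must smooth the normalizing signal too, without letting the filter fall behind the features. We do this by keeping the *integral* of the smoothed signal within a fixed distance of the integral of $\mathcal N_t$.

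### 3.1 The tuner

Fix $r\ge2$ and put $p=r-1$. Choose a smooth function $v$ on $[1,\infty)$ and constants $\underline v,\bar v$ such that

$$v'>0,\qquad 0<\underline v\le v\le\bar v<\infty.$$

With $\nu_0=\mathcal N_t$, the tuner is

$$\boxed{\begin{aligned}\dot\vartheta_0&=-\gamma\phi\varepsilon,\\ v'(\nu_j)\,\dot\nu_j&=\nu_{j-1}-\nu_j,\\ v(\nu_j)\,\dot\vartheta_j&=\nu_j(\vartheta_{j-1}-\vartheta_j),\qquad j=1,\dots,p,\\ \theta&=\vartheta_p.\end{aligned}} \tag{4}$$

Initial conditions are arbitrary subject to $\nu_j(0)\ge1$. The tuner starts *at rest* if all $\vartheta_j(0)$ are equal and $\nu_1(0)=\dots=\nu_p(0)=1$.

One may picture $p$ mixing tanks in series. Tank $j$ holds volume $v_j=v(\nu_j)$, fills at rate $\nu_{j-1}$ and drains at rate $\nu_j$. Dissolved in it is the pending update $z_j=\vartheta_{j-1}-\vartheta_j$. Because the volume is bounded, so is $\int(\nu_{j-1}-\nu_j)\,dt$ over every interval, whatever the features.

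The tuner (3) is the degenerate case $r=2$, $v\equiv1/\beta$, in which $\nu_1=\mathcal N_t$.

### 3.2 The energy function

Define the constants

$$\Psi=p(2\bar v-\underline v),\qquad \lambda=\sqrt{p\bar v\Psi},$$

and the state-dependent weights

$$\psi_j=\bar v+\sum_{i=1}^j(\bar v-v_i)+(p-j)(2\bar v-\underline v).$$

The energy of the tuner is

$$W=\frac1\gamma\|\vartheta_0-\theta^*\|^2+\frac{\lambda}{\gamma\Psi}U,\qquad U=\sum_{j=1}^p\psi_j\frac{\|z_j\|^2}{v_j}. \tag{5}$$

When the features grow suddenly, the tanks fill and the weights fall. This supplies dissipation at the rate $\mathcal N_t$ before the later stages have reacted. In the degenerate case above, $W$ is the Lyapunov function of [1].

## 4 Stability analysis and regret bounds

### 4.1 Stability and constant regret

**Theorem 1 (Time-varying regression).** *Let $r\ge2$ and $\kappa:=\gamma\lambda<1$. The tuner (4) applied to (1) has order $r$, and $V=W$ satisfies*

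$$\dot V\le-2(1-\kappa)e_y^2.$$

*Moreover:*

1. *For every feature, each $\vartheta_j$ is bounded and $\vartheta_j-\theta\to0$.*
2. *If $\phi$ is bounded, then $\theta^{(k)}\in\mathcal L_2\cap\mathcal L_\infty$ for $1\le k\le r$, and $\theta^{(k)}\to0$ for $1\le k<r$.*
3. *If $\phi$ is uniformly continuous, bounded or not, then $e_y\to0$.*

**Corollary 1.** *For every feature, $\mathrm{Regret}\le V(0)/(2(1-\kappa))$. From rest, this bound equals $\|\tilde\theta(0)\|^2/(2\gamma(1-\kappa))$.*

**Theorem 2 (Model reference adaptive control).** *Let $r\ge2$ and $\kappa:=\gamma\lambda\|Pb\|^2<1$. The tuner (4) applied to (2) has order $r$, and $V=W+e^TPe$ satisfies*

$$\dot V\le-2(1-\kappa)\|e\|^2.$$

*The error $e$ is bounded, and statements 1 and 2 of Theorem 1 hold. Furthermore $e\to0$ whenever $\phi$ has bounded increments, meaning $\sup_{|s-t|\le1}\|\phi(s)-\phi(t)\|<\infty$.*

**Corollary 2.** *For every feature, the regret in (2) is at most $V(0)/(2(1-\kappa))$.*

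For any $\gamma$ and $r$, scaling down $v$ makes $\kappa$ as small as desired. The gains in [1] correspond to $\kappa=1/2$.

### 4.2 Optimal regret for a prescribed envelope

Fix $r\ge2$, $R>0$, $K\in\{0,1,\dots\}\cup\{\infty\}$, and a nondecreasing function $h:[1,\infty)\to(0,\infty)$. Consider the class of problems with $\|\theta^*\|\le R$ and $\|\phi(t)\|\le2^K$ for all $t$. The case $K=\infty$ allows every feature.

The *minimax regret* is the infimum, over algorithms of order $r$ with envelope $h$ on this class, of the worst regret on the class. We denote it by $\mathcal R^{\rm reg}_N$ for (1), and by $\mathcal R^{\rm ctl}_N$ for (2) with $e(0)=0$.

**Theorem 3 (Optimal regret in regression).** *Let*

$$S=\sum_{k=0}^K\left(\frac{4^{kr}}{h(2^k)}\right)^{1/(r-1)}.$$

*There is a constant $C_r$, depending only on $r$, such that for every $N\ge1$,*

$$\tfrac1{12}\,R^{2+1/r}S^{1-1/r}\ \le\ \mathcal R^{\rm reg}_N\ \le\ C_r\,R^{2+1/r}S^{1-1/r}.$$

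*When $S<\infty$, the upper bound is achieved by (4) with a suitable $v$ and $\gamma$.*

**Corollary 3.** *In regression, regret bounded uniformly over all features is achievable at order $r$ with envelope $h$ if and only if $\sum_{k\ge0}(4^{kr}/h(2^k))^{1/(r-1)}<\infty$. For $h(\Phi)=\Phi^{2r}(1+\log_2\Phi)^a$ with $a\ge0$, this means $a>r-1$.*

Gradient flow has constant regret with $\|\dot\theta\|\le\gamma R\Phi_t^2$, so time scaling suggests the envelope $\Phi^{2r}$ at order $r$. Corollary 3 shows that this envelope is insufficient for every $r\ge2$.

**Theorem 4 (Optimal regret in adaptive control).** *Suppose $h(1)\ge R$, and let*

$$M=\sup_{1\le\Phi\le2^K}\Phi^2\left(\frac{R}{h(\Phi)}\right)^{2/(2r-1)}.$$

*There are constants $c,C>0$, depending only on $A$, $b$ and $r$, such that*

$$cR^2M\ \le\ \sup_N\mathcal R^{\rm ctl}_N\ \le\ CR^2M.$$

**Corollary 4.** *In the setting of Theorem 4, regret bounded uniformly over all features and all dimensions $N$ is achievable if and only if $\inf_{\Phi\ge1}h(\Phi)/\Phi^{2r-1}>0$.*

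The upper bound in Theorem 4 uses a second algorithm, which interpolates smoothly between samples of the first order law.

Theorems 1 and 2 are proved in Appendix B, and Theorems 3 and 4 in Appendix C. Corollaries 1 and 2 follow by integrating $\dot V$. Corollaries 3 and 4 are the case $K=\infty$.

## 5 Comparison of approaches

Table 1 compares the available regression algorithms. Placing $\mathcal N_t$ in the filter gives uniform regret but ties the smoothness of $\theta$ to that of $\phi$. Dividing the gradient by $\mathcal N_t$ and using a fixed filter gives smoothness, but the resulting guarantee concerns $\int e_y^2/\mathcal N_t\,dt$. That algorithm has a constant envelope, so by Theorem 3 its worst-case regret grows as the square of the feature bound.

*Table 1: Order and regret.*

| Algorithm | Order for arbitrary features | Regret uniform in the features |
|---|---|---|
| Gradient flow [2] | 1 | Yes |
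| Filter multiplied by $\mathcal N_t$ [1, 6, 7] | 1 | Yes |
| Normalized gradient, fixed filter [9, 10] | 2 | No |
| Tuner (4) | Any $r$ | Yes |

Table 2 compares the hypotheses for convergence. Bounded features and uniformly continuous features both have bounded increments.

*Table 2: Hypotheses on the features.*

| Conclusion | In [1] | In this paper |
|---|---|---|
| $\theta-\vartheta_0\to0$ | $\phi,\dot\phi$ bounded | None |
| $\dot\theta\to0$ | $\phi,\dot\phi$ bounded | $\phi$ bounded |
| $e_y\to0$ | $\phi,\dot\phi$ bounded | $\phi$ uniformly continuous |
| $e\to0$ | $\phi$ bounded | Bounded increments |

These guarantees do not come from gains that only increase. By Lemma 1 below, the rates $\nu_j$ are controlled by the features in a recent window, so they come back down after a burst.

## 6 Examples

### 6.1 Two explicit tuners

The choice $v(\nu)=\tau\nu/(1+\nu)$ gives the polynomial equations

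$$\tau\dot\nu_j=(1+\nu_j)^2(\nu_{j-1}-\nu_j),\qquad \tau\dot\vartheta_j=(1+\nu_j)(\vartheta_{j-1}-\vartheta_j),$$

with $\lambda=\sqrt{3/2}\,(r-1)\tau$. If $\gamma\lambda<1$, Theorem 1 gives $e_y\to0$ for the trend feature $\phi=(1,t)^T$, which the convergence statement of [1] excludes.

The choice $v(\nu)=2-(1+\frac{\ln\nu}{2r})^{-\alpha}$, with $0<\alpha\le1$, satisfies the hypotheses of Lemma 3 below. In regression its envelope is a constant multiple of $R\,\Phi^{2r}(1+\log_2\Phi)^{(r-1)(1+\alpha)}$. These tuners approach the threshold of Corollary 3 as $\alpha\to0$, and they require no knowledge of $R$ or of a feature bound.

### 6.2 Minimax rates

Table 3 evaluates Theorems 3 and 4 for $R=1$ and features bounded by $F=2^K$, as $F\to\infty$.

*Table 3: Order of the minimax regret.*

| Envelope $h(\Phi)$ | Regression | Control, worst dimension |
|---|---|---|
| $1$ | $F^2$ | $F^2$ |
| $\Phi^{2r-1}$ | $F^{1/r}$ | $1$ |
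| $\Phi^{2r}$ | $(\log F)^{1-1/r}$ | $1$ |
| $\Phi^{2r}(1+\log_2\Phi)^{r-1}$ | $(\log\log F)^{1-1/r}$ | $1$ |
| $\Phi^{2r}(1+\log_2\Phi)^a$, $a>r-1$ | $1$ | $1$ |

## 7 Conclusions and related work

Stability and constant regret can be had at every order without differentiating the features, and the necessary size of the highest derivative is now known for both error models. Like those of [1], these results are for continuous time without noise. The lower bound in Theorem 4 uses large $N$, and we have not determined the minimax regret for (2) in a fixed dimension.

The structure of a gradient law followed by a normalized filter is due to Morse [6], and (5) generalizes the Lyapunov function used in [7, 1]. Later work extends second order tuners to discrete time [10], nonlinear parameterizations and non-Euclidean geometry [11], convex losses [12], concurrent learning [13], stronger integrability of the state [14], and safety constraints [15]. Le and Teel [13] avoid differentiability of $\phi$ in their convergence proof by assuming bounded, persistently exciting features.

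Derivatives of an estimate can also be generated by passing the regression through fixed linear filters. See [16] for filter-based estimators and [8] for high-order tuners in modular backstepping. We know of no regret bound for such schemes that is uniform in the features, and of no earlier lower bounds like Theorems 3 and 4.

Two ingredients of (4) have precedents. Dynamic normalizing signals are standard in robust adaptive control [17]. The funnel pre-compensator of Berger and Reis [18] uses a cascade with bounded errors to replace a signal by one whose derivatives are known. Our rates $\nu_j$ do something similar for $\int\mathcal N_t\,dt$.

# Appendix

**Organization of the appendix.** Appendix A shows that the tuner is well defined and has order $r$. Appendix B proves stability and convergence, and Appendix C proves the minimax bounds. Differential relations hold almost everywhere. The positive constants $c,C$ may change from line to line.

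## A Basic properties of the tuner

**Lemma 1.** *For either error model, (4) has a unique global solution, with the following properties.*

1. *For $0\le j\le p$, $\ 1\le\nu_j(t)\le\max\{2\Phi_t^2,\nu_1(0),\dots,\nu_p(0)\}$.*
2. *For $0<\delta\le t$, $\ \nu_j(t)\le\sup_{s\in[t-\delta,t]}\mathcal N_s+p^2\bar v/\delta$.*
3. *For $1\le k<r$, $\theta^{(k)}$ is a linear combination of $z_1,\dots,z_p$ with coefficients smooth in $\nu_1,\dots,\nu_p$. The derivative $\theta^{(r)}$ is a linear combination of $z_1,\dots,z_p,\phi\varepsilon$ with coefficients smooth in $\nu_0,\dots,\nu_p$.*

*In particular the tuner has order $r$.*

*Proof.* The equations for the $\nu_j$ do not involve the other states, and they have unique local Carathéodory solutions. Since $\nu_j$ moves toward $\nu_{j-1}$, it cannot leave a fixed interval that contains $\nu_{j-1}$. This gives statement 1 and global existence of the $\nu_j$. The remaining equations are affine in the state with locally bounded coefficients, so they also have unique global solutions.

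For statement 2, suppose $\nu_{j-1}\le m$ on $I=[s-\delta/p,s]$ and $\nu_j(s)>m$. By the invariance just noted, $\nu_j>m$ throughout $I$, so $\nu_j$ decreases there. Hence

$$\frac\delta p\big(\nu_j(s)-m\big)\le\int_I(\nu_j-\nu_{j-1})\,dt=-\int_I\dot v_j\,dt\le\bar v.$$

By induction, $\nu_j\le\sup_{[t-\delta,t]}\mathcal N+jp\bar v/\delta$ on $[t-\delta+j\delta/p,\,t]$.

For statement 3, start from $\dot\theta=\nu_pz_p/v(\nu_p)$. The derivatives of $\nu_j$ and $z_j$ involve only the indices $j$ and $j-1$, and $\phi\varepsilon$ enters only through $\dot z_1$. Thus for $k\le p$, $\theta^{(k)}$ involves only the states $\nu_j,z_j$ with $j>p-k$, and it is linear in the $z_j$. These states are locally absolutely continuous and causal. One more differentiation gives the claim for $\theta^{(r)}$. ∎

## B Stability analysis

### B.1 The dissipation inequality

Put $E=\sum_j\|z_j\|^2/v_j$, $\zeta=\sum_j\|z_j\|$, and $\psi_{p+1}=0$. For $j<p$ we have $\psi_j-\psi_{j+1}=\bar v+v_{j+1}-\underline v$. Also $\psi_p\ge\bar v$ and $\psi_1\le\Psi$. These facts and the Cauchy–Schwarz inequality give

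$$\psi_j-\psi_{j+1}\ge\bar v,\qquad \bar vE\le U\le\Psi E,\qquad \|\vartheta_0-\theta\|^2\le\zeta^2\le p\bar vE\le pU. \tag{6}$$

**Lemma 2.** *Let (4) be driven by any locally bounded measurable signals $\phi,\varepsilon,\nu_0$ with $\nu_0\ge\max\{1,\|\phi\|^2\}$. Then*

$$\dot U\le\Psi\gamma^2\varepsilon^2-\nu_0E, \tag{7}$$

$$\dot W\le-2\varepsilon\,\tilde\theta^T\phi+2\gamma\lambda\varepsilon^2. \tag{8}$$

*Proof.* Let $c_j=z_j/v_j$ for $j\ge1$, and let $c_0=-\gamma\phi\varepsilon/\nu_0$. Then $\dot\vartheta_j=\nu_jc_j$ for $0\le j\le p$, and so

$$\dot z_j=\nu_{j-1}c_{j-1}-\nu_jc_j,\qquad \dot v_j=\nu_{j-1}-\nu_j,\qquad \dot\psi_j=\nu_j-\nu_0.$$

It follows that

$$\frac d{dt}\frac{\|z_j\|^2}{v_j}=2c_j^T\dot z_j-\|c_j\|^2\dot v_j=\nu_{j-1}\|c_{j-1}\|^2-\nu_j\|c_j\|^2-\nu_{j-1}\|c_{j-1}-c_j\|^2.$$

Discard the last term, multiply by $\psi_j$, sum over $j$, and add the terms containing $\dot\psi_j$. This yields

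$$\dot U\le\psi_1\nu_0\|c_0\|^2-\sum_{j=1}^p(\psi_j-\psi_{j+1}-v_j)\,\nu_j\|c_j\|^2-\nu_0E.$$

The sum is nonnegative by (6), and $\nu_0\|c_0\|^2\le\gamma^2\varepsilon^2$. This proves (7).

Next,

$$\gamma\dot W=-2\gamma\varepsilon\,\tilde\theta^T\phi-2\gamma\varepsilon\,\phi^T(\vartheta_0-\theta)+\frac\lambda\Psi\dot U.$$

By Young's inequality, (6), and the identity $p\bar v/\lambda=\lambda/\Psi$, the middle term is at most

$$\lambda\gamma^2\varepsilon^2+\frac{\nu_0\zeta^2}{\lambda}\le\lambda\gamma^2\varepsilon^2+\frac\lambda\Psi\nu_0E.$$

Substituting (7) gives (8). ∎

### B.2 Proof of Theorem 1

The order was established in Lemma 1. Taking $\varepsilon=e_y$ in (8) gives the bound on $\dot V$. Therefore $\varepsilon\in\mathcal L_2$, and by (6) all $\vartheta_j$ are bounded.

By (6) and (7), $\dot U\le\Psi\gamma^2\varepsilon^2-U/\Psi$. The forcing term is integrable, so $U\in\mathcal L_1$ and $U\to0$. Thus $\zeta\in\mathcal L_2\cap\mathcal L_\infty$ and $\zeta\to0$, which completes statement 1.

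If $\phi$ is bounded, the $\nu_j$ remain in a compact set and $\phi\varepsilon\in\mathcal L_2\cap\mathcal L_\infty$. Statement 2 then follows from part 3 of Lemma 1.

For statement 3, fix $\eta\in(0,1]$ and choose $\delta>0$ so that $\|\phi(s)-\phi(t)\|\le\eta$ whenever $|s-t|\le\delta$. Let $t_i\to\infty$, $I_i=[t_i-\delta,t_i]$, and $a_i=\|\phi(t_i)\|$. It suffices to show that $\limsup_i|e_y(t_i)|\le C\eta$, with $C$ independent of $\eta$ and of the sequence. Passing to subsequences, we may assume that $a_i$ is bounded or tends to infinity. Since $\tilde\theta$ is bounded, on $I_i$ we have

$$e_y=\tilde\theta^T\phi(t_i)+d,\qquad |d|\le C\eta.$$

*Case 1: $a_i$ is bounded.* Then $\int_{I_i}\|\dot\vartheta_0\|\le\gamma(a_i+1)\int_{I_i}|e_y|\to0$. Since $\zeta\to0$, the oscillation of $\theta$ on $I_i$ tends to zero. Hence $|e_y-e_y(t_i)|\le C\eta+o(1)$ on $I_i$. The claim follows because $\int_{I_i}e_y^2\to0$.

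*Case 2: $a_i\to\infty$.* Put $u=\phi(t_i)/a_i$ and $\xi=u^T\tilde\theta$, so that $a_i\xi=e_y-d$. The scalars $u^T\vartheta_j$ obey (4) with the feature $u^T\phi$ and with the same $\varepsilon$ and $\nu_j$. Let $W_u\le W$ and $U_u\le U$ be their energies, taken relative to $u^T\theta^*$. Lemma 2 applies to them.

On $I_i$ we have $u^T\phi=\rho a_i$ with $|\rho-1|\le1/a_i$. For large $i$, (8) and Young's inequality therefore give

$$\dot W_u\le-2\rho\,e_y(e_y-d)+2\kappa e_y^2\le-(1-\kappa)e_y^2+C\eta^2.$$

Let $Z=W_u+\frac{1-\kappa}{2\Psi\gamma^2}U_u$. By (6), $Z$ lies between two positive constant multiples of $\xi^2+U_u$. For large $i$ we also have $\nu_0\ge a_i^2/2$ and $e_y^2\ge a_i^2\xi^2/2-d^2$ on $I_i$. Using (7),

$$\dot Z\le-\frac{1-\kappa}2e_y^2-c\,\nu_0U_u+C\eta^2\le-c\,a_i^2Z+C\eta^2.$$

Since $Z$ is bounded uniformly in $i$, integration over $I_i$ yields

$$e_y(t_i)^2=a_i^2\xi(t_i)^2\le Ca_i^2\exp(-c\,a_i^2\delta)+C\eta^2.$$

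The first term tends to zero, which proves the claim. ∎

### B.3 Proof of Theorem 2

We have $\frac d{dt}e^TPe=-2\|e\|^2+2\varepsilon\,\tilde\theta^T\phi$. Adding (8) and using $|\varepsilon|\le\|Pb\|\|e\|$ gives the bound on $\dot V$. Thus $V$ converges and $e,\varepsilon\in\mathcal L_2\cap\mathcal L_\infty$. The order, the limit $U\to0$, and statements 1 and 2 follow exactly as in B.2.

Now let $D=\sup_{|s-t|\le1}\|\phi(s)-\phi(t)\|$ be finite. Take $t_i\to\infty$, $I_i=[t_i-1,t_i]$, and $a_i=\|\phi(t_i)\|$. We show that $e(t_i)\to0$ in the same two cases.

If $a_i$ is bounded, then $\dot e$ is bounded on $I_i$ uniformly in $i$. Together with $\int_{I_i}\|e\|^2\to0$, this gives $e(t_i)\to0$.

If $a_i\to\infty$, put $u=\phi(t_i)/a_i$ and $\xi=u^T(\vartheta_0-\theta^*)$. Uniformly on $I_i$, we have $\tilde\theta^T\phi/a_i=\xi+o(1)$ and $|\dot\xi|\le Ca_i\|e\|$. Hence

$$\frac1{a_i}\frac d{dt}\big(\xi\,b^Te\big)=\|b\|^2\xi^2+O(\|e\|^2)+o(1).$$

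Since $\xi\,b^Te$ is bounded, integration gives $\int_{I_i}\xi^2\to0$. The function $H=\xi^2/\gamma+e^TPe$ therefore satisfies $\int_{I_i}H\to0$. On the other hand,

$$H=V-\frac{\lambda}{\gamma\Psi}U-\frac1\gamma\big\|(I-uu^T)(\vartheta_0-\theta^*)\big\|^2.$$

Both $V$ and $U$ converge. The vector in the last term is bounded, and on $I_i$ its derivative has norm at most $\gamma D|\varepsilon|$, whose integral over $I_i$ tends to zero. So the oscillation of $H$ on $I_i$ tends to zero. It follows that $H(t_i)\to0$, and hence $e(t_i)\to0$. ∎

## C Minimax regret

### C.1 The envelope of the tuner

For $x\ge0$ put $w(x)=\frac d{dx}v(\exp x)$.

**Lemma 3.** *Suppose that*

$$w\le\underline v,\qquad |w'|\le w/r,\qquad |w^{(k)}|\le\Gamma w\quad(2\le k\le r).$$

*In the setting of Theorem 1, start the tuner at rest with $\|\tilde\theta(0)\|\le R$. Then, with $m=2\Phi_t^2$,*

$$\|\theta^{(r)}(t)\|\le\frac{C\,R\,m^r}{\underline v\,w(\ln m)^{r-1}},$$

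*where $C$ depends only on $r$ and $\Gamma$.*

*Proof.* All estimates are made at a fixed time $t$. By Lemma 1, $1\le\nu_j\le m$ for all $j$. Put $\Omega=m/w(\ln m)$, and note that $m/\underline v\le\Omega$.

*Step 1: the rates.* Let $\beta_j=\nu_j/v(\nu_j)$. We claim that

$$|\nu_j^{(k)}|\le Cm\Omega^k,\qquad |\beta_j^{(k)}|\le C\frac m{\underline v}\Omega^k\qquad(0\le k\le j). \tag{9}$$

This is clear for $j=0$. Assume it for $j-1$, and put $x=\ln\nu_j$ and $q=(m/\nu_j(t))^{1/r}\ge1$. Then

$$\dot x=\frac{\nu_{j-1}-\exp x}{w(x)}.$$

The bound $|w'|\le w/r$ gives $1/w(x)\le q/w(\ln m)$. The derivatives of $1/w$ up to order $r$ are bounded by $C/w$.

We show by induction on $k$ that $|x^{(k)}|\le C(q\Omega)^k$ for $1\le k\le j$. Let $0\le i\le k-1$. By the chain rule and the induction hypotheses, the $i$th time derivative of $1/w(x)$ is at most $Cq(q\Omega)^i/w(\ln m)$ in absolute value. That of $\nu_{j-1}-\exp x$ is at most $Cm(q\Omega)^i$. Leibniz's rule now gives the bound on $x^{(k)}$.

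Consequently, if a function $f$ satisfies $|f^{(i)}(x)|\le C\exp x$ for $0\le i\le r$, then

$$\Big|\frac{d^k}{dt^k}f(x)\Big|\le C\nu_jq^k\Omega^k\le Cm\Omega^k\qquad(0\le k\le j),$$

because $q^k\le q^r=m/\nu_j$. Both $f(x)=\exp x$ and $f(x)=\underline v\exp(x)/v(\exp x)$ qualify, the second because $w$ and its derivatives are bounded by $C\underline v$. This proves (9).

*Step 2: the estimates.* Put $X=m\zeta/\underline v+\gamma\|\phi\varepsilon\|$. We claim that $\|\vartheta_j^{(k)}\|\le C\Omega^{k-1}X$ for $1\le k\le j+1$. For $k=1$ this is immediate from (4). For $1\le k\le j$, differentiating $\dot\vartheta_j=\beta_jz_j$ gives

$$\vartheta_j^{(k+1)}=\beta_j^{(k)}z_j+\sum_{i=1}^k\binom ki\beta_j^{(k-i)}\big(\vartheta_{j-1}^{(i)}-\vartheta_j^{(i)}\big).$$

The claim follows by induction on $k$, using (9) and $m/\underline v\le\Omega$.

*Step 3: the size of $X$.* Theorem 1 gives $\gamma W\le R^2$. Since $\Psi/\lambda\le\sqrt2$, (6) yields $\zeta\le CR$ and $\|\tilde\theta\|\le CR$. Also $\gamma<1/\lambda\le1/\underline v$, so $X\le CRm/\underline v$. Taking $j=p$ and $k=r$ in Step 2 finishes the proof. ∎

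### C.2 Proof of Theorem 3

Write $s_k=(4^{kr}/h(2^k))^{1/(r-1)}$, so that $S=\sum_{k=0}^Ks_k$.

**Upper bound.** Assume $S<\infty$. Constants depend only on $r$. For $\tau>0$ to be chosen, put $x_k=\ln(2\cdot4^k)$ and

$$w(x)=\frac{\tau}{\pi rS}\sum_{k=0}^Ks_k\operatorname{sech}\frac{x-x_k}{r},\qquad v(\nu)=\tau+\int_0^{\ln\nu}w(x)\,dx.$$

Since $\int_{\mathbb R}w=\tau$, we may take $\underline v=\tau$ and $\bar v=2\tau$. Then $\lambda=\sqrt6\,p\tau$. Every derivative of $\operatorname{sech}$ is $\operatorname{sech}$ times a polynomial in $\tanh$, and $|\operatorname{sech}'|\le\operatorname{sech}$. The hypotheses on $w$ in Lemma 3 therefore hold, with $\Gamma$ depending only on $r$.

Take $\gamma=1/(2\lambda)$ and start at rest at the origin. Corollary 1 gives

$$\mathrm{Regret}\le2\sqrt6\,p\,\tau R^2.$$

At time $t$, choose $k\le K$ with $2^k\le\Phi_t<2^{k+1}$. Then $m=2\Phi_t^2$ satisfies $m\le8\cdot4^k$ and $0\le\ln m-x_k\le\ln4$. Hence $w(\ln m)\ge c\tau s_k/S$, and Lemma 3 gives

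$$\|\theta^{(r)}(t)\|\le\frac{C_0RS^{r-1}}{\tau^r}\cdot\frac{4^{kr}}{s_k^{r-1}}=\frac{C_0RS^{r-1}}{\tau^r}\,h(2^k)$$

for some $C_0=C_0(r)$. Choose $\tau=(C_0RS^{r-1})^{1/r}$. Since $h(2^k)\le h(\Phi_t)$, the tuner has envelope $h$, and its regret has the stated bound.

**Lower bound.** It suffices to treat finite $K$, since the class with $K=\infty$ contains all the others. We build a feature that increases too quickly for the estimate to move far.

Let $G$ be the set of $k\le K$ such that $s_j2^{-j}\le s_k2^{-k}$ for all $j\in[k,K]$. Note that $K\in G$. Given $k\le K$, let $k'$ be the least element of $G$ with $k'\ge k$. A maximizer of $s_j2^{-j}$ over $[k,K]$ lies in $G$, and hence in $[k',K]$. It follows that $s_k\le2^{k-k'}s_{k'}$. Summing over $k$ gives

$$S_G:=\sum_{k\in G}s_k\ge S/2.$$

Put $\sigma=(R/(4S_G))^{1/r}$ and $\ell_k=\sigma s_k4^{-k}$, and fix a unit vector $u$. Taking the elements $k\in G$ in increasing order, let $\phi=2^ku$ on consecutive intervals of length $\ell_k$. After the total time $T$, let $\phi=0$. On interval $k$ we have $\Phi_t=2^k$, and the definition of $G$ gives

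$$T-t\le\sum_{j\in G,\,j\ge k}\ell_j\le\sigma s_k2^{-k}\sum_{j\ge k}2^{-j}=2\ell_k.$$

Consider any algorithm of order $r$ with envelope $h$. The Taylor polynomial of $\theta$ at $0$, of degree $r-1$, does not depend on $\theta^*$. On $[0,T]$ the remainder has norm at most

$$\frac1{(r-1)!}\int_0^T(T-t)^{r-1}h(\Phi_t)\,dt\le\frac{2^{r-1}}{(r-1)!}\sum_{k\in G}h(2^k)\ell_k^r\le2\sigma^rS_G=\frac R2.$$

Here we used $h(2^k)\ell_k^r=\sigma^rs_k$.

The estimates for $\theta^*=Ru$ and $\theta^*=-Ru$ thus differ by at most $R$ on $[0,T]$. The two values of $u^T\tilde\theta$ then differ by at least $R$, so their squares sum to at least $R^2/2$. One of the two regrets is therefore at least

$$\frac{R^2}4\sum_{k\in G}4^k\ell_k=\frac{R^2}4\sigma S_G\ge2^{-3-1/r}R^{2+1/r}S^{1-1/r}.$$

Finally, $2^{-3-1/r}\ge1/12$ for $r\ge2$. ∎

### C.3 Proof of Theorem 4

Dividing $\theta$, $\theta^*$, $e$ and $h$ by $R$, we may assume $R=1$. Constants depend only on $A$, $b$ and $r$.

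**Lower bound.** We present new coordinate directions faster than the algorithm can react. Choose $T\in(0,1]$ such that $b^T\exp(As)b\ge\|b\|^2/2$ on $[0,T]$. Since $e(0)=0$,

$$\int_0^Tb^Te\,dt=\int_0^T\omega\,\tilde\theta^T\phi\,dt,\qquad \omega(t):=\int_0^{T-t}b^T\exp(As)b\,ds\ge\frac{\|b\|^2(T-t)}2. \tag{10}$$

Fix a finite $\Phi\in[1,2^K]$. Put $N=\lceil h(\Phi)^{2/(2r-1)}\rceil$ and $\Delta=N^{-1/2}$. Divide $[0,T)$ into $N$ equal half-open intervals $I_1,\dots,I_N$. Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. For signs $\sigma_i$ to be chosen, set

$$\phi=\sigma_i\Phi u_i\ \text{ on }I_i,\qquad \theta^*=-\Delta\sum_i\sigma_iu_i,$$

and set $\phi=0$ from time $T$ on. Then $\|\theta^*\|=1$.

Given an algorithm, let $Q_i$ be the Taylor polynomial of degree $r-1$ of $u_i^T\theta$ at the left endpoint of $I_i$. The data before that time depend only on $\sigma_1,\dots,\sigma_{i-1}$, and so does $Q_i$. We can therefore choose the signs in turn so that $\sigma_i\int_{I_i}\omega Q_i\ge0$. On $I_i$,

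$$|u_i^T\theta-Q_i|\le\frac{h(\Phi)}{r!}\Big(\frac TN\Big)^r\le\frac\Delta2,$$

because $h(\Phi)\le N^{r-1/2}$. Thus $\tilde\theta^T\phi\ge\Phi(\sigma_iQ_i+\Delta/2)$ on $I_i$.

By (10), $\int_0^Tb^Te\,dt\ge\Phi\Delta\|b\|^2T^2/8$. The Cauchy–Schwarz inequality then gives

$$\mathrm{Regret}\ge\frac{\|b\|^2T^3}{64}\cdot\frac{\Phi^2}N.$$

Since $h\ge1$, we have $N\le2h(\Phi)^{2/(2r-1)}$. Taking the supremum over $\Phi$ proves the lower bound.

**Upper bound.** Assume $M<\infty$, so that $h(\Phi)\ge(\Phi/\sqrt M)^{2r-1}$ on $[1,2^K]$.

*The algorithm.* Let $\gamma=\eta/M$, where $\eta>0$ is a small constant, and run

$$\dot\vartheta=-\gamma\phi\,e^TPb,\qquad \vartheta(0)=0.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Choose $B\ge1$ such that $|\chi^{(j)}|\le B^j$ for $0\le j\le r$. Put $a_k=2^k/\sqrt M$ for $k\ge0$, and put $t_0=t_1=0$.

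Round $i\ge1$ begins at time $t_i$. Define

$$d_i=\|\vartheta(t_i)-\vartheta(t_{i-1})\|+\frac1i,\qquad \ell_{ik}=\frac{2B\,(a_kd_i)^{1/r}}{a_k^2},\qquad t_{ik}=\inf\{t\ge t_i:\Phi_t\ge2^k\}.$$

The round ends at $t_{i+1}=\min_k(t_{ik}+\ell_{ik})$. During it,

$$\theta(t)=\vartheta(t_i)+\big(\vartheta(t_{i-1})-\vartheta(t_i)\big)\prod_{k\ge0}\chi\Big(\frac{t-t_{ik}}{\ell_{ik}}\Big),$$

where a factor with $t_{ik}=\infty$ equals $1$. Thus $\theta$ moves along the segment from $\vartheta(t_{i-1})$ to $\vartheta(t_i)$, and each new feature level can bring its arrival forward.

*Order and envelope.* We have $t_{i0}=t_i$, and only finitely many levels $2^k$ are reached in bounded time. So the product is locally finite and the minimum is attained. On a bounded time interval, round $i$ lasts at least a fixed multiple of $i^{-1/r}$. The rounds therefore do not accumulate.

All derivatives of $\theta$ vanish at the ends of each round, so $\theta$ is smooth. Only the factors with $t_{ik}<t$ affect $\theta$ and its derivatives at time $t$, so the algorithm is causal. These factors have $2^k\le\Phi_t$. The numbers $B/\ell_{ik}=\frac12a_k^{2-1/r}d_i^{-1/r}$ at least double with each increase of $k$. Leibniz's rule therefore gives

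$$\|\theta^{(r)}(t)\|\le d_i\Big(\sum_{2^k\le\Phi_t}\frac B{\ell_{ik}}\Big)^r\le\Big(\frac{\Phi_t}{\sqrt M}\Big)^{2r-1}\le h(\Phi_t).$$

*Regret.* Let $Y=\|\vartheta-\theta^*\|^2+\gamma e^TPe$. Then $Y(0)\le1$ and

$$\dot Y=-2\gamma\|e\|^2+2\dot\vartheta^T(\vartheta-\theta). \tag{11}$$

Let $T$ be any time such that $Y\le2$ on $[0,T]$. On this interval $\|e\|\le C/\sqrt\gamma$. Over the part of round $i$ that lies in $[0,T]$, let $D_i$ be the path length of $\vartheta$ and let $J_i$ be the integral of $\|e\|^2$. Put $D_0=0$ and $J=\sum_iJ_i$. Sums over $i$ run over the finitely many rounds that begin before $T$.

Within round $i$, the times at which $2^k\le\Phi_t<2^{k+1}$ lie in $[t_{ik},t_{ik}+\ell_{ik}]$. At those times $\|\dot\vartheta\|\le C\sqrt{\eta\gamma}\,a_k\|e\|$. Because $r\ge2$, both of the following geometric sums are bounded as shown:

$$\sum_{a_kd_i\le1}a_k^2\ell_{ik}=2B\sum_{a_kd_i\le1}(a_kd_i)^{1/r}\le C,$$

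$$\sum_{a_kd_i>1}a_k\ell_{ik}=2Bd_i\sum_{a_kd_i>1}(a_kd_i)^{1/r-1}\le Cd_i.$$

Apply the Cauchy–Schwarz inequality on the levels in the first sum, and the bound $\|e\|\le C/\sqrt\gamma$ on those in the second. This gives

$$D_i\le C\sqrt\eta\,\big(\sqrt{\gamma J_i}+d_i\big).$$

Since $d_i\le D_{i-1}+1/i$, squaring and summing yields

$$\sum_iD_i^2\le C\eta\Big(\gamma J+1+\sum_iD_i^2\Big).$$

Choose $\eta$ small enough that this implies $\sum_iD_i^2\le(\gamma J+1)/8$.

In round $i$ we have $\|\vartheta-\theta\|\le D_{i-1}+D_i$. Integrating (11) therefore gives

$$Y(T)+2\gamma J\le1+2\sum_iD_i(D_{i-1}+D_i)\le1+4\sum_iD_i^2\le\frac32+\frac{\gamma J}2.$$

Hence $Y(T)\le3/2$ and $J\le1/\gamma$. By continuity $Y$ never reaches $2$, so these bounds hold for every $T$. The regret is thus at most $1/\gamma=M/\eta$, in every dimension $N$. ∎
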